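\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Maximum Likelihood Over Paths With Bounded Drift:\\ a Sharp Threshold at Condition Number Nine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider independent observations whose $d$-dimensional parameter moves by at most $K$ at each step. The log-likelihood is $\ell$-strongly concave with $L$-Lipschitz gradient, and $\ell K^2\le d$. We ask whether the maximum likelihood estimator over all such paths tracks the parameter. If $L<9\ell$, then after an initial transient its error at the current time has the minimax order $(dK/\ell)^{1/3}$, with a constant depending only on $L/\ell$. If $L>9\ell$, there are two-dimensional models in which this error grows polynomially along a sequence of times, although stochastic gradient descent stays bounded. We find the exact worst-case exponent. We also show that estimates of past values can diverge for standard Gaussian observations in the plane, at the exact worst-case rate $t^{1/10}$. Both failures disappear if $d=1$, or if the drift bound is overstated by a fixed factor.
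\end{abstract}

\allowdisplaybreaks

\section{Introduction}

A model whose parameter drifts must be refitted as data arrive, and one has to decide how much of the past to trust. Recursive methods for this task are surveyed in \cite{LG}. The setting of \cite{LL} is a sequence of independent observations with a smooth, strongly concave log-likelihood and a parameter with bounded increments. That paper proves that stochastic gradient descent (SGD) has bounded asymptotic mean-square error. It then asks how SGD compares with maximum likelihood, which it computes from the latest observation alone. Further error bounds for gradient recursions are given in \cite{BS} and \cite{CDH}, and for score driven filters in \cite{DLOD}; \cite{Kh} matches such bounds, up to constants, in a scalar Gaussian model. Kernel weighted likelihoods are studied in \cite{DRW}. All these methods forget old data at a rate fixed by a step size or a bandwidth.

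The model of \cite{LL} has, however, a maximum likelihood estimator of its own. The unknown is a path with increments at most $K$, and the joint likelihood can be maximized over all such paths. This is a convex problem that uses no tuning constant besides $K$. It is a case of what control theory calls full information estimation \cite{RRM}. We study whether it tracks the parameter.

The answer depends on the ratio between the smoothness constant $L$ and the concavity constant $\ell$. Assume $\ell K^2\le d$. For $L<9\ell$ the estimate of the current parameter has minimax order at all times after a transient, in every dimension and with no logarithmic loss. For every $L>9\ell$ there are a planar model and a single admissible path along which its error is unbounded. Maximum likelihood based on all the data is then worse, by an unbounded factor, than both SGD and maximum likelihood based on one observation. We determine the worst-case growth exponent for every value of $L/\ell$. We also show that later observations can spoil the estimate of an earlier parameter even when $L=\ell$. Finally, overstating the drift bound by any fixed factor restores the minimax order at all points, for every $L/\ell$.

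Our work is also connected with constrained least squares. Its suboptimality in integrated loss, for large classes or particular convex sets, is well documented; see \cite{BM}, \cite{Ch}, \cite{PN} and, for Lipschitz functions of several variables, \cite{RB}. The closest result we know is \cite{SN}. It treats real valued Lipschitz regression with a margin in the Lipschitz constant, and shows that least squares has the optimal sup-norm rate with one or two covariates but not with three or more. Part (d) of Theorem \ref{t1} uses a margin of the same kind. Our other results concern a function of one variable with vector values and no margin, where the order arguments of the scalar case are unavailable. To our knowledge the threshold and the growth exponents are new; the minimax order itself is not.

One ingredient comes from elliptic systems. Inequality \eqref{ellip} below is a strict form of the $L^p$-dissipativity criterion of \cite{CM}. Our planar model has a rotating anisotropy, in the spirit of the counterexample to elliptic regularity in \cite{Me}.

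Section 2 gives the assumptions and the theorems, followed by remarks and examples. Section 3 contains the proofs.

\section{Statement of the main results}

The observations $\{X_t\}_{t\in\mathbb{N}}$ are independent, and $X_t$ has density $p(\cdot|\lambda_t^*)$ with respect to a fixed $\sigma$-finite measure. The sequence $\{\lambda_t^*\}\subset\R^d$ is deterministic and unknown. We write $|\cdot|$ for the Euclidean norm and the associated operator norm, and $\|\cdot\|_r$ for $\E[|\cdot|^r]^{1/r}$.

\begin{assumption}[Curvature of the log-likelihood]\label{a1}
There are constants $0<\ell\le L$ such that, for every $x$, the function $\lambda\mapsto\ln p(x|\lambda)$ is twice continuously differentiable on $\R^d$ and
\begin{align*}
\ell I_d\preceq-\nabla^2_\lambda\ln p(x|\lambda)\preceq LI_d .
\end{align*}
\end{assumption}

\begin{assumption}[Bounded drift]\label{a2}
For a known constant $0<K\le\sqrt{d/\ell}$,
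\begin{align*}
|\lambda^*_{t+1}-\lambda^*_t|\le K\quad\mbox{for all }t\in\mathbb{N}.
\end{align*}
\end{assumption}

These are the curvature and drift hypotheses of \cite{LL}. We have added the upper bound on $K$, which says that one step of the parameter is at most of the order of the noise in one observation.

The \emph{maximum likelihood estimator} at time $t$ is
\begin{align}\label{mle}
(\hat\lambda_{1|t},\dots,\hat\lambda_{t|t}):=\arg\max\Big\{\sum_{s=1}^t\ln p(X_s|\lambda_s):\ |\lambda_{s+1}-\lambda_s|\le K\mbox{ for }s<t\Big\}.
\end{align}
It exists and is unique by strong concavity. The natural scales of error and time are
\begin{align*}
\eps:=\Big(\frac{dK}{\ell}\Big)^{1/3},\qquad t_*:=\frac{\eps}{K}\ge1 .
\end{align*}
We also set
\begin{align*}
\kappa:=\frac L\ell,\qquad\beta:=\frac12-\frac{\sqrt{\ell L}}{\ell+L},\qquad\chi:=\frac{(\beta-1/5)_+}{1+\beta}.
\end{align*}
Thus $\chi=0$ exactly when $\kappa\le9$, and $\chi$ increases to $1/5$ as $\kappa\to\infty$.

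\begin{theorem}\label{t1}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $t\ge t_*$.
\begin{enumerate}
\item[(a)] If $L<9\ell$, then $\|\hat\lambda_{t|t}-\lambda_t^*\|_2\le C\eps$.
\item[(b)] For every $\gamma>\chi$, we have $\|\hat\lambda_{t|t}-\lambda_t^*\|_2\le C\eps\,(t/t_*)^\gamma$.
\item[(c)] If $\gamma>\chi$ and $\gamma\ge1/10$, then $\max_{s\le t}\|\hat\lambda_{s|t}-\lambda_s^*\|_2\le C\eps\,(t/t_*)^\gamma$.
\item[(d)] If $d=1$, or if $|\lambda^*_{s+1}-\lambda^*_s|\le(1-\eta)K$ for some $\eta\in(0,1]$ and all $s$, then $\max_{s\le t}\|\hat\lambda_{s|t}-\lambda_s^*\|_2\le C\eps$.
\end{enumerate}
The constant $C$ depends only on $\kappa$ and, where they appear, on $\gamma$ and $\eta$.
\end{theorem}

Neither the number nine nor the exponent $\chi$ can be improved.

\begin{theorem}\label{t2}
Let $L>9\ell$ and $0<\gamma<\chi$. There is a family of densities on $\R^2$, with $d=2$, that satisfies Assumption \ref{a1} and has the following property. For every $0<K\le\sqrt{2/\ell}$ there is a sequence $\{\lambda_t^*\}$ satisfying Assumption \ref{a2} for which
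\begin{align*}
\limsup_{t\to+\infty}\Prob\big(|\hat\lambda_{t|t}-\lambda_t^*|\ge t^\gamma\big)>0 .
\end{align*}
In particular, $\limsup_{t\to+\infty}\|\hat\lambda_{t|t}-\lambda_t^*\|_2=+\infty$.
\end{theorem}

The exponent $1/10$ is attained in the simplest vector model.

\begin{theorem}\label{t3}
Let $p(\cdot|\lambda)$ be the $N(\lambda,I_2)$ density and let $0<K\le\sqrt2$. There are absolute constants $c,C>0$ such that, for every odd $t\ge Ct_*$, some sequence satisfying Assumption \ref{a2} has
\begin{align*}
\Prob\big(|\hat\lambda_{s|t}-\lambda_s^*|\ge c\,\eps\,(t/t_*)^{1/10}\big)\ge c\qquad\mbox{at }s=\frac{t+1}2 .
\end{align*}
\end{theorem}

\begin{remark}
No estimator has worst-case error of smaller order than $\eps$, in any model satisfying our assumptions. The argument is standard. Fix $s\le t$, let $k=\lceil t_*\rceil$, and consider the admissible paths $\lambda_r^*=(1-|r-s|/k)_+w$ with $w\in[-kK/\sqrt d,kK/\sqrt d]^d$. By \eqref{mgf} below, the Fisher information of the sample about each coordinate of $w$ is at most $kL\le2t_*L$. The product cosine-squared prior has information $\pi^2d/(kK)^2\le\pi^2\ell t_*$ per coordinate. The van Trees inequality \cite{GL} bounds the Bayes risk of each coordinate from below by the reciprocal of the sum of these two numbers. Hence the worst-case mean-square error for $\lambda_s^*$ is at least $\eps^2/(2\kappa+\pi^2)$.
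\end{remark}

\begin{remark}
In the model of Theorem \ref{t2}, SGD has bounded asymptotic error by \cite{LL}. The one observation estimator has root mean-square error at most $\sqrt{dL}/\ell$, by \eqref{mgf} and strong concavity. So the failure belongs to \eqref{mle} and not to the model. Our unfavourable paths move at speed exactly $K$, and Theorem \ref{t1}(d) shows that a fixed margin excludes them.
\end{remark}

\begin{remark}
At $L=9\ell$ the error at the current time grows more slowly than every power of $t$; we do not decide whether it is bounded. Nor do we decide whether the threshold stays at nine when only canonical exponential families are allowed.
\end{remark}

\begin{remark}
The following picture is only a guide to the proofs. The estimated path is a chain with links of length at most $K$. Noise crumples the chain and uses up length. If the true path is already fully stretched, tension therefore builds up, and over $T$ steps the chain is displaced by about $T^{-1/5}$. A rotating anisotropic likelihood can amplify this displacement by a factor $T^\beta$ on its way to the free end. The amplification wins when $\beta>1/5$, that is, when $L>9\ell$.
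\end{remark}

\begin{example}
For a canonical exponential family, Assumption \ref{a1} asks that the Hessian of the log-partition function lie between $\ell I_d$ and $LI_d$ on $\R^d$. The exponential tilts of $\frac12N(w,I_d)+\frac12N(-w,I_d)$ have log-partition function $|\lambda|^2/2+\ln\cosh\ip{w}{\lambda}$. Here $\ell=1$ and $L=1+|w|^2$, so Theorem \ref{t1}(a) applies in every dimension when $|w|^2<8$.
\end{example}

\begin{example}
Let $X_s\sim N(f(s/n),I_2)$ for $s=1,\dots,n$, where $f:[0,1]\to\R^2$ is $1$-Lipschitz. Least squares over all such curves is \eqref{mle} with $t=n$ and $K=1/n$. Then $\eps$ has order $n^{-1/3}$ and $t/t_*$ has order $n^{1/3}$. At the last design point the estimator has the minimax rate $n^{-1/3}$. At the middle design point, for odd $n$, Theorems \ref{t1}(c) and \ref{t3} show that its worst-case root mean-square error has exact order $n^{-3/10}$. Thus least squares for Lipschitz curves is rate optimal at the boundary and suboptimal in the middle.
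\end{example}

\section{Proof of the main results}

\subsection{Optimality conditions}

Let $S=\nabla_\lambda\ln p(X_s|\lambda_s^*)$. The ratio $p(X_s|\lambda_s^*+w)/p(X_s|\lambda_s^*)$ has mean one, so Taylor's formula gives
\begin{align}\label{mgf}
e^{\ell|w|^2/2}\le\E\big[e^{\ip wS}\big]\le e^{L|w|^2/2},\qquad w\in\R^d .
\end{align}
Thus $S$ is centred and sub-Gaussian, and its covariance lies between $\ell I_d$ and $LI_d$.

We multiply the parameter, and with it $K$ and $\eps$, by $\sqrt{\ell/d}$. In the new units
\begin{align*}
K=\eps^3\le1,\qquad t_*=\eps^{-2}.
\end{align*}
Denote the true and the estimated paths by $\theta_s$ and $\hat\theta_s$. Let $f_s$ be $-d^{-1}\ln p(X_s|\cdot)$, as a function of the new parameter. Its Hessian lies between $I_d$ and $\kappa I_d$. The vectors $Z_s:=-\nabla f_s(\theta_s)$ are independent and centred, with covariance at least $I_d/d$. Applying \eqref{mgf} to each coordinate and then Minkowski's inequality to the sum of squares, we get
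\begin{align}\label{mom}
\|Z_{j+1}+\dots+Z_{j+k}\|_{12}\le C\sqrt k .
\end{align}
Here and below $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they have the dependence allowed in Theorem \ref{t1}.

Put
\begin{align*}
e_s:=\hat\theta_s-\theta_s,\quad v_s:=\theta_{s+1}-\theta_s,\quad\hat v_s:=\hat\theta_{s+1}-\hat\theta_s,\quad\Delta_s:=e_{s+1}-e_s=\hat v_s-v_s .
\end{align*}
Then $\nabla f_s(\hat\theta_s)=H_se_s-Z_s$, where $H_s$ is the average of $\nabla^2f_s$ over the segment from $\theta_s$ to $\hat\theta_s$. Constant paths are strictly feasible in \eqref{mle}. The Karush--Kuhn--Tucker conditions therefore give vectors $F_0,\dots,F_t$, with $F_0=F_t=0$, such that
\begin{align}\label{kkt}
F_s-F_{s-1}=H_se_s-Z_s\quad(1\le s\le t),\qquad KF_s=|F_s|\,\hat v_s\quad(1\le s<t).
\end{align}
The problem keeps its form when time is reversed, the multipliers changing sign.

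Since $|v_s|,|\hat v_s|\le K$, with $|\hat v_s|=K$ whenever $F_s\neq0$, we have
\begin{align}\label{mono}
|\Delta_s|\le2K,\qquad\ip{F_s}{\Delta_s}\ge\frac{|F_s|}{2K}|\Delta_s|^2 .
\end{align}
If $v_s=Ku_s$ with $|u_s|=1$, then also
\begin{align}\label{taut}
\frac{|\Delta_s|^2}{2K}\le-\ip{u_s}{\Delta_s},\qquad F_s=|F_s|\Big(u_s+\frac{\Delta_s}K\Big).
\end{align}
Summation by parts gives $\sum\ip{H_se_s-Z_s}{e_s}=-\sum\ip{F_s}{\Delta_s}\le0$, whence
\begin{align}\label{basic}
\sum_{s\le t}|e_s|^2\le\sum_{s\le t}\ip{Z_s}{e_s}\qquad\mbox{and}\qquad\sum_{s\le t}|e_s|^2\le\sum_{s\le t}|Z_s|^2 .
\end{align}

We shall average the noise over blocks. Given a partition of $\{1,\dots,n\}$ into intervals, let $B_s$ be the mean of the $Z_r$ over the block containing $s$, and let $W_s:=\sum_{r\le s}(Z_r-B_r)$. Then $W$ vanishes at $0$ and at the end of each block. If the block containing $s$ has length $h$, then \eqref{mom} gives
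\begin{align}\label{block}
\|B_s\|_{12}\le Ch^{-1/2},\qquad\|W_s\|_{12}\le Ch^{1/2}.
\end{align}

\subsection{Proof of Theorem \ref{t1}}

A \emph{branch} is the restriction of \eqref{kkt} to a fixed final segment of indices, in either direction of time, renumbered as $1,\dots,n$. On a branch $F_n=0$, while $F_0$ need not vanish. We set $e_{n+1}:=e_n$. The plan is to show that a large $e_1$ prevents $F$ from returning to zero.

\begin{proposition}\label{p1}
Let $q\in(2,6]$ with $q\ne5$ and $1/q>\beta$. Put $Y:=t/t_*$ and
\begin{align*}
\gamma_q:=\frac{(1/q-1/5)_+}{1+1/q}.
\end{align*}
Consider a branch with $n\ge t_*$. Let $z\ge8$ and $a:=z\eps Y^{\gamma_q}$. Then
\begin{align*}
\Prob(|e_1|\ge a,\ F_0=0)\le Cz^{-3},
\end{align*}
where $C$ depends only on $\kappa$ and $q$. If $q\le3$, the same bound holds with $\ip{F_0}{e_1}\ge0$ in place of $F_0=0$.
\end{proposition}

\begin{proof}
Let $\xi:=a/\eps$ and $m:=\lfloor a/(4K)\rfloor$. Then $m\ge2$ and $m\ge a/(8K)\ge t_*$. On the events considered,
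\begin{align}\label{start}
|e_s|\ge a/2\quad\mbox{for }s\le m\wedge n .
\end{align}
Put $y_s:=1+s/t_*$. Choose blocks so that the one containing $s$ has length comparable to $t_*y_s^{2/5}$. This is done from left to right, merging an incomplete last block with the preceding one, if there is one. By \eqref{block},
\begin{align}\label{bw}
\|B_s\|_{12}\le C\eps y_s^{-1/5},\qquad\|W_s\|_{12}\le C\eps^{-1}y_s^{1/5}.
\end{align}
Let $G_s:=F_s+W_s$. Then $G_s-G_{s-1}=H_se_s-B_s$, $G_0=F_0$ and $G_n=0$. Define
\begin{gather*}
Q_k:=\ip{G_k}{e_k},\qquad Q_k^+:=\ip{G_k}{e_{k+1}},\qquad V_s:=|B_s|^2+2K|W_s|,\\
D_k:=\frac12\sum_{s\le k}|e_s|^2+\sum_{1\le s<k}\ip{F_s}{\Delta_s}.
\end{gather*}
We have $Q_s-Q_{s-1}^+\ge(|e_s|^2-|B_s|^2)/2$ and $Q_s^+-Q_s\ge\ip{F_s}{\Delta_s}-2K|W_s|$. Since $Q_0^+\ge0$,
\begin{align}\label{energy}
\min(Q_k,Q_k^+)\ge D_k-\sum_{s\le k}V_s .
\end{align}
Finally, put
\begin{align*}
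\mu:=\frac{q-2}{q-1}\in(0,1),\qquad R_s:=\eps^{-1}y_s^{4/5},\qquad\rho_s:=(|G_s|^2+R_s^2)^{1/2}.
\end{align*}
We show that $Q/\rho^\mu$ becomes large and then stays positive.

\emph{Step 1: the initial growth.} Let $c_0:=(48\kappa)^{-2}$. Let $\mathcal A_1$ be the event that
\begin{align*}
\sum_{s\le k}V_s\le c_0a^2k
\end{align*}
holds for $k=m\wedge n$ in the first assertion, and for all $m\wedge n\le k\le n$ in the second. By \eqref{bw}, $\|\sum_{s\le k}V_s\|_2\le C\eps^2ky_k^{1/5}$. In the first case $y_k\le\xi$, so $\Prob(\mathcal A_1^c)\le C\xi^{-18/5}$. In the second, a union bound over dyadic values of $k$ gives $\Prob(\mathcal A_1^c)\le CY^{2/5}\xi^{-4}$, and $\gamma_q\ge1/10$. In both cases $\Prob(\mathcal A_1^c)\le Cz^{-3}$.

Work on $\mathcal A_1$, and let
\begin{align*}
k:=n\wedge\max\big(m,\lfloor\sqrt{|F_0|/K}\rfloor\big).
\end{align*}
We claim that $D_k\ge2c_0a^2k$. For $k\le m$ this follows from \eqref{start}. For $k>m$ we have $|F_0|\ge Kk^2\ge ak/8$. Suppose the claim fails. Then $\sum_{s\le k}|e_s|^2\le4c_0a^2k$, and Cauchy--Schwarz gives
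\begin{align*}
|G_s-F_0|\le(2\kappa+1)\sqrt{c_0}\,ak\le|F_0|/2,\qquad s\le k .
\end{align*}
Also $|e_s|\le a/2$ for some $s\le k$, so that $\sum_{s<k}|\Delta_s|^2\ge a^2/(4k)$. By \eqref{mono} and $|F_s|\ge|G_s|-|W_s|$,
\begin{align*}
D_k\ge\frac{|F_0|}{4K}\cdot\frac{a^2}{4k}-2K\sum_{s<k}|W_s|\ge\Big(\frac1{16}-c_0\Big)a^2k,
\end{align*}
a contradiction. The claim follows.

Now \eqref{energy} gives $Q_k^+\ge D_k/2>0$, which forces $k<n$. Hence $k\ge m$ and $|F_0|\le4Kk^2$. Moreover $R_k\le2\eps k\le ak\le8Kk^2$, and $|G_k|\le|F_0|+C\sqrt{kD_k}$. Therefore
\begin{align*}
\frac{Q_k^+}{\rho_k^\mu}\ge\frac{cD_k}{(Kk^2+\sqrt{kD_k})^\mu}\ge c\,a^2K^{-\mu}k^{1-2\mu},
\end{align*}
where we used that the middle expression increases with $D_k$. If $F_0=0$, then $k=m$. If $q\le3$, then $1-2\mu\ge0$. In either case we may replace $k$ by $m$, which is comparable to $\xi\eps^{-2}$. We obtain
\begin{align}\label{theta}
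Q_k^+/\rho_k^\mu\ge3\Theta,\qquad\Theta:=c\,\xi^{3-2\mu}\eps^\mu,
\end{align}
with $\Theta$ deterministic.

\emph{Step 2: two inequalities.} Let $I_d\preceq H\preceq\kappa I_d$. From $(H-I_d)(\kappa I_d-H)\succeq0$ we get
\begin{align*}
(1+\kappa)\ip{He}e\ge|He|^2+\kappa|e|^2\ge2\sqrt\kappa\,|He||e| .
\end{align*}
This is Kantorovich's inequality $\ip{He}e\ge(1-2\beta)|He||e|$. For $|w|\le1$ we also have $2\ip w{He}\ip we\le\ip{He}e+|He||e|$. Hence
\begin{align}\label{ellip}
\ip{He}e-\mu\ip w{He}\ip we\ge b|e|^2,\qquad b:=1-\mu\,\frac{1-\beta}{1-2\beta}\in(0,1).
\end{align}
The positivity of $b$ is equivalent to $1/q>\beta$.

Next, if $G_s\ne0$, then
\begin{align}\label{jump}
Q_s^+-Q_s\ge\ip{G_s}{\hat v_s}-K|G_s|\ge-\frac{2K|W_s|^2}{|G_s|}.
\end{align}
For $F_s=0$ the last inequality holds because $G_s=W_s$. For $F_s\ne0$, the middle term equals $-\frac12K|G_s|\,\big|G_s/|G_s|-F_s/|F_s|\big|^2$, and the two unit vectors differ by at most $2|W_s|/|G_s|$.

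\emph{Step 3: the accumulated noise.} Put
\begin{align*}
M_s:=\frac{4K|W_s|^2}{\Theta R_s^\mu},\qquad N_s:=|B_s|+(R_s-R_{s-1})+M_s .
\end{align*}
By \eqref{bw},
\begin{align*}
\|M_s\|_q\le C\eps y_s^{-1/5}\cdot y_s^{(3-4\mu)/5}\xi^{2\mu-3}.
\end{align*}
The factor $y_s^{(3-4\mu)/5}\xi^{2\mu-3}$ is bounded, because $1\le y_s\le2Y$ and $(3-4\mu)_+/5=\gamma_q(3-2\mu)$. Thus $\|N_s\|_q\le C\eps y_s^{-1/5}$. As $q\ne5$,
\begin{align*}
\E\Big[\sum_{s\le n}N_s^q\Big]\le C\eps^{q-2}Y^{(1-q/5)_+}=C\eps^{q-2}Y^{\gamma_q(q+1)} .
\end{align*}
On the other hand, $\Theta^{q-1}=c\,\eps^{q-2}\xi^{q+1}$. So the event
\begin{align*}
\mathcal A_2:=\Big\{\sum_{s\le n}N_s^q\le(b\Theta)^{q-1}\Big\}
\end{align*}
satisfies $\Prob(\mathcal A_2^c)\le Cz^{-q-1}\le Cz^{-3}$.

\emph{Step 4: no return.} Work on $\mathcal A_1\cap\mathcal A_2$. For $s>k$, interpolate $G$ and $R$ linearly on $[s-1,s]$, and set there
\begin{align*}
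\rho:=(|G|^2+R^2)^{1/2},\qquad Q:=\ip G{e_s},\qquad\Phi:=Q/\rho^\mu .
\end{align*}
Step $s$ consists of this continuous motion, followed by the jump from $Q_s$ to $Q_s^+$. With $w=G/\rho$,
\begin{align*}
\rho^\mu\Phi'=\ip{(I_d-\mu ww^\top)(H_se_s-B_s)}{e_s}-\mu\ip w{e_s}RR'/\rho .
\end{align*}
As long as $\Phi\ge\Theta$, inequality \eqref{ellip} gives
\begin{align}\label{flow}
(\ln\Phi)'\ge\frac{|e_s|}{Q}\big(b|e_s|-N_s+M_s\big).
\end{align}
If $\Phi\ge\Theta$ just before the jump, then $Q_s\ge\Theta R_s^\mu$ and $|G_s|\ge Q_s/|e_s|$. By \eqref{jump}, the jump multiplies $\Phi$ by at least $1-M_s|e_s|/(2Q_s)$. Provided $M_s|e_s|\le Q_s$, it therefore lowers $\ln\Phi$ by at most $M_s|e_s|/Q_s$. There are two cases.

Suppose $b|e_s|\ge N_s$. Then $\Phi$ does not decrease during the continuous motion, and $Q'\ge|e_s|(|e_s|-|B_s|)\ge M_s|e_s|$. Hence $Q\le Q_s$ throughout the motion, and $M_s|e_s|\le Q_s$. By \eqref{flow}, $\ln\Phi$ gains at least $M_s|e_s|/Q_s$ before the jump. So the step causes no loss.

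Suppose $b|e_s|<N_s$. The inequality $\rho\ge Q/|e_s|$ gives $\Phi^{q-1}\le Q|e_s|^{q-2}$. As long as $\Phi\ge\Theta$, we deduce
\begin{align*}
\frac{|e_s|}Q\le\Big(\frac{N_s}{b\Theta}\Big)^{q-1}.
\end{align*}
On $\mathcal A_2$ this implies $M_s|e_s|\le Q_s$. The loss in $\ln\Phi$ at any moment of the step, jump included, is then at most $N_s^q/(b\Theta)^{q-1}$.

On $\mathcal A_2$ these losses add up to at most $1<\ln3$. Starting from \eqref{theta}, induction on $s$ and continuity within each step show that $\Phi$ stays above $\Theta$ up to time $n$. This contradicts $G_n=0$. So the events in the statement are contained in $\mathcal A_1^c\cup\mathcal A_2^c$.
\end{proof}

\emph{Parts (a) and (b).} Apply the first assertion to the whole sample in reversed order, and integrate the tail bound. If $L<9\ell$, then $\beta<1/5$ and we can take $q>5$, so that $\gamma_q=0$. Otherwise $\gamma_q\to\chi$ as $q\uparrow1/\beta$. By symmetry the same bounds hold for $\hat\lambda_{1|t}$.

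\emph{Part (c).} Choose $q=3$ if $\beta<1/3$, and $q$ slightly below $1/\beta$ otherwise, so that $q\le3$ and $\gamma_q\le\gamma$. If $s$ is within $t_*$ of $1$ or of $t$, then $e_s$ is within $2Kt_*=2\eps$ of the error at that end, and part (b) applies. Otherwise both branches $s,s+1,\dots,t$ and $s-1,s-2,\dots,1$ have length at least $t_*$. Their initial inner products are $\ip{F_{s-1}}{e_s}$ and $\ip{-F_{s-1}}{e_{s-1}}$. By \eqref{mono} their sum is nonnegative, so one of them is nonnegative. Since $|e_{s-1}|\ge|e_s|-2K$, the second assertion gives $\Prob(|e_s|\ge a+2K)\le Cz^{-3}$. As $K\le\eps$, part (c) follows.

\emph{Part (d).} By the same reductions, it suffices to prove
\begin{align}\label{tail}
\Prob\big(|e_1|\ge a,\ \ip{F_0}{e_1}\ge0\big)\le C\xi^{-4},\qquad a=\xi\eps,
\end{align}
for large $\xi$ and every branch with $n\ge t_*$. Define $m$ as before, so that \eqref{start} holds.

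Under the margin condition, use blocks of length comparable to $t_*$, and define $G$, $Q$ and $V$ as before. Now $\ip{F_s}{\Delta_s}\ge\eta K|F_s|$, and \eqref{energy} gives
\begin{align*}
Q_k\ge\frac12\sum_{s\le k}|e_s|^2+\eta K\sum_{1\le s<k}|G_s|-2\sum_{s\le k}V_s .
\end{align*}
Different blocks are independent. So for $k\ge t_*$ the sum $\sum_{s\le k}V_s$ has mean at most $C\eps^2k$ and variance at most $C\eps^4kt_*$. Put $c_1:=(\eta/128)^{2/3}\le1/25$. By Chebyshev's inequality at dyadic values of $k$, outside an event of probability $C\xi^{-4}$ we have $2\sum_{s\le k}V_s\le c_1a^2k$ for all $t_*\le k\le n$.

If $n\le m$, this and \eqref{start} give $Q_n>0$, which is impossible. If $n>m$, we show by induction that $Q_k\ge ma^2/16$ for $m\le k\le n$, which is again impossible. Whenever $Q_s\ge ma^2/16$, the arithmetic-geometric mean inequality gives
\begin{align*}
\tfrac12|e_s|^2+\eta K|G_s|\ge(\eta KQ_s)^{2/3}\ge c_1a^2 .
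\end{align*}
Using this for $m<s<k$, we get
\begin{align*}
Q_k\ge\frac{ma^2}8+c_1a^2(k-m-1)_+-c_1a^2k\ge\frac{ma^2}{16}.
\end{align*}
This proves \eqref{tail} under the margin condition.

If $d=1$, by symmetry we may take $e_1\ge a$ and $F_0\ge0$. By \eqref{mom} and Doob's inequality on dyadic ranges, outside an event of probability $C\xi^{-4}$ we have $|\sum_{s\le k}Z_s|<ak/2$ for all $t_*\le k\le n$. If $k\ge m\wedge n$ and $e_1,\dots,e_k\ge a/2$, then $F_k>0$. Hence $k<n$, $\hat v_k=K$ and $e_{k+1}\ge e_k$. Induction from $k=m\wedge n$ contradicts $F_n=0$, and \eqref{tail} follows. \qed

\subsection{Paths that move at full speed}

From now on $d=2$, and we identify $\R^2$ with $\mathbb C$. For an integer $T$ put
\begin{align*}
h:=(T/K)^{2/5},\qquad J:=\frac Th=Kh^{3/2}=(T/t_*)^{3/5},\qquad I:=[T/4,T/2]\cap\mathbb N .
\end{align*}
Note that $h\ge J^{2/3}$ and $TJ=K^2h^4$. For $1\le s\le T$ let $j_s=j_{T+s}:=\min(s,T+1-s)$. The next lemma measures how much the noise crumples the estimate when the true path consists of two gently curved arcs run at full speed.

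\begin{lemma}\label{l1}
Let $2T+1\le t\le2T+1+h$. Suppose that $v_s=Ku_s$ with $|u_s|=1$ for $s\le2T$, and that $|u_{s+1}-u_s|\le1/j_s$ for $s<2T$, $s\neq T$. There are $c,C>0$, depending only on $\kappa$, such that if $J\ge C$, then with probability at least $c$ the following hold together:
\begin{gather}
\sum_{s\le t}|e_s|^2\le CJ,\qquad\max_{k\le t}\Big|\sum_{s\le k}Z_s\Big|\le C\sqrt T,\qquad\max_{s\le t}|F_s|\le C\sqrt{TJ},\label{good}\\
\sum_{s\in I}|\Delta_s|^2\ge cKh^{-1/2}.\label{crumple}
\end{gather}
\end{lemma}

\begin{proof}
Let $\mathcal E:=\sum_{s\le t}|e_s|^2$, and use blocks of length comparable to $h$. By \eqref{basic}, $\mathcal E\le\sum\ip{B_s}{e_s}-\sum\ip{W_s}{\Delta_s}$. Hence
\begin{align}\label{E}
\mathcal E\le\sum|B_s|^2+2\sum|W_s||\Delta_s| .
\end{align}
Let $w_s:=(j_s/T)^{3/4}$ and $\Gamma_s:=w_su_s$ for $1\le s\le2T$, with $\Gamma_s:=0$ otherwise. The increments of $\Gamma$ on either side of such an $s$ are at most $Cj_s^{-1/4}T^{-3/4}$. Therefore
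\begin{align*}
\sum|\Gamma_s-\Gamma_{s-1}|^2\le C/T,\qquad\sum_{s\le2T}w_s^{-1}\le CT .
\end{align*}
By \eqref{taut} and summation by parts,
\begin{align*}
\sum_{s\le2T}w_s|\Delta_s|^2\le2K\sum\ip{\Gamma_s-\Gamma_{s-1}}{e_s}\le CK\sqrt{\mathcal E/T}.
\end{align*}
In \eqref{E}, apply Cauchy--Schwarz with the weights $w_s$ for $s\le2T$, and use $|\Delta_s|\le2K$ for the remaining indices. With \eqref{block} this gives
\begin{align*}
\E[\mathcal E]\le CJ+C(Th)^{1/2}\big(K\sqrt{\E[\mathcal E]/T}\big)^{1/2}+CKh^{3/2}\le CJ+CJ^{3/4}\E[\mathcal E]^{1/4}.
\end{align*}
The expectation is finite by \eqref{basic}, so $\E[\mathcal E]\le CJ$. By the inequalities of Markov and Doob, the first two bounds in \eqref{good} hold with probability as close to one as we wish, if $C$ is large. The third follows from them by \eqref{kkt}.

For an integer $1\le k\le T/8$ let
\begin{align*}
U:=\sum_{s:\ s,\,s+k\in I}\ip{Z_{s+1}+\dots+Z_{s+k}}{iu_s}^2 .
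\end{align*}
Then $\E[U]\ge cTk$ and $\|U\|_2\le CTk$. The Paley--Zygmund inequality gives $\Prob(U\ge c_2Tk)\ge2c_2$, with $c_2>0$ independent of $k$. Fix the constants in \eqref{good} so that it holds with probability at least $1-c_2$.

By \eqref{kkt},
\begin{align*}
Z_{s+1}+\dots+Z_{s+k}=\sum_{r=s+1}^{s+k}H_re_r-F_{s+k}+F_s .
\end{align*}
By \eqref{taut}, for $r\in\{s,s+k\}$ we have $|\ip{F_r}{iu_s}|\le|F_r|(|\Delta_r|/K+4k/T)$. So, with probability at least $c_2$, both \eqref{good} and
\begin{align*}
c_2Tk\le U\le Ck^2J+Ch^4\sum_{s\in I}|\Delta_s|^2
\end{align*}
hold. Take $k=\lceil\zeta h\rceil$ with a small constant $\zeta$. For large $J$ we have $k\le2\zeta h$, so $k^2J\le2\zeta Tk$ and this term can be absorbed on the left. We conclude that $\sum_{s\in I}|\Delta_s|^2\ge cT/h^3=cKh^{-1/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}

\emph{Step 1: the exponents.} For $1<\ell_0<L_0<\kappa$ put
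\begin{align*}
\beta_0:=\frac12-\frac{\sqrt{\ell_0L_0}}{\ell_0+L_0},\qquad\omega:=\frac{L_0-\ell_0}{2(L_0+\ell_0)},\qquad\mbox{so that }\omega^2=\beta_0(1-\beta_0).
\end{align*}
We choose $\ell_0$, $L_0$, $\gamma_1>\chi$ and $\sigma\in(0,2/5)$ such that
\begin{align}\label{expo}
2\gamma_1-\sigma(1-\beta_0)<\beta_0-\tfrac15,\qquad\beta_0-\tfrac15-\sigma\beta_0>\gamma .
\end{align}
This is possible. Since $\chi(1+\beta)=\beta-1/5$, both inequalities hold for $\beta_0=\beta$, $\gamma_1=\chi$ and $\sigma$ slightly above $\chi$, and they persist under small perturbations. In particular $\beta_0>1/5$.

\emph{Step 2: the model.} For a unit complex number $u$, let $\bar H(u)$ be the symmetric matrix with eigenvalue $L_0$ in the direction $(1+i)u$ and eigenvalue $\ell_0$ in the direction $(1-i)u$. For a large constant $\Lambda$ define, in the rescaled parameter,
\begin{align*}
H(x):=\bar H\big((|x|\vee\Lambda)^{i\omega}\big),\qquad p(x|\theta):=\exp\big\{-\ip{H(x)(x-\theta)}{x-\theta}-2A(\theta)\big\},
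\end{align*}
where $A$ normalizes the density on $\R^2$. Then $\nabla^2f_s=H(X_s)+\nabla^2A$.

For all $r,r'>0$ we have
\begin{align}\label{lip}
|\bar H(r'^{\,i\omega})-\bar H(r^{i\omega})|\le C|r'-r|/r .
\end{align}
This follows from the mean value theorem if $r'\ge r/2$, and from boundedness otherwise.

Write $e^{2A(\theta)}$ and its first two derivatives as integrals over $x$. In these integrals replace $H(x)$ by $H(\theta)$. By \eqref{lip}, each changes by at most
\begin{align*}
\frac C{|\theta|\vee\Lambda}\int(1+|x-\theta|)^5e^{-|x-\theta|^2}dx\le\frac C{|\theta|\vee\Lambda},
\end{align*}
with $C$ independent of $\Lambda$. After the replacement they are Gaussian integrals, equal to $\pi/\sqrt{\ell_0L_0}$, $0$ and $0$. So for large $\Lambda$
\begin{align}\label{A}
|\nabla^2A(\theta)|\le C/(|\theta|\vee\Lambda),
\end{align}
and $I_2\preceq\nabla^2f_s\preceq\kappa I_2$. Thus Assumption \ref{a1} holds. Also $A$ is bounded, so the second moments of $X_s-\theta_s$ are bounded. We fix $\Lambda$. The model does not depend on $K$. For the rest of this subsection, constants may depend on the model, on the exponents and on $K$.

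\emph{Step 3: the path.} Let $K_0:=K/|1+i\omega|$ and
\begin{align*}
u(r):=(K_0r)^{i\omega},\qquad P_r:=K\sum_{k=1}^{r-1}u(k).
\end{align*}
The points $P_r$ follow a logarithmic spiral. Comparison with an integral gives $|P_r|=K_0r+O(\ln r)$.

Let $T$ be large and $s_0:=\lceil T^\sigma\rceil$. We number time backwards, so that $e_1$ is the error at the current time. Consider any admissible path with $2T+1\le t\le2T+1+h$ and
\begin{align}\label{path}
\theta_s=\theta_{2T+2-s}=P_{s+s_0},\qquad1\le s\le T+1 .
\end{align}
It runs out along the spiral and comes back, and it satisfies the hypotheses of Lemma \ref{l1}. In what follows $r$ stands for $s+s_0$. By \eqref{lip} and \eqref{A},
\begin{align}\label{Herr}
|H_s-\bar H(u(r))|\le\frac Cr\big(\ln r+|X_s-\theta_s|+|e_s|\big),\qquad s\le T .
\end{align}
For the term coming from $A$, we used that $K_0r\le|\theta|+|e_s|+C\ln r$ for every $\theta$ on the segment from $\theta_s$ to $\hat\theta_s$.

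\emph{Step 4: a preliminary bound.} We claim that, for $k\le T$,
\begin{align}\label{split}
\E\Big[\sum_{s\le k}|e_s|^2\Big]\le CkT^{2\gamma_1},\qquad\E[|F_k|^2]\le Ck^2T^{2\gamma_1}.
\end{align}
Compute \eqref{mle} separately on $\{1,\dots,k\}$ and on $\{k+1,\dots,t\}$. Denote the concatenated estimate by $\tilde\theta$, its increments by $\tilde v$ and its multipliers by $\tilde F$, so that $\tilde F_k=0$. The gap $|\tilde v_k|$ is at most $K$ plus two endpoint errors. By Theorem \ref{t1}(b), or by \eqref{basic} for a sample shorter than $t_*$, we have $\|\tilde v_k\|_2\le CT^{\gamma_1}$.

Let $\mathcal D:=\sum_{s\le t}|\hat\theta_s-\tilde\theta_s|^2$. For $s\ne k$, \eqref{kkt} gives $\ip{F_s-\tilde F_s}{\hat v_s-\tilde v_s}\ge0$. By strong convexity and summation by parts,
\begin{align*}
\mathcal D\le-\sum_{1\le s<t}\ip{F_s-\tilde F_s}{\hat v_s-\tilde v_s}\le|F_k||\tilde v_k| .
\end{align*}
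Also $|F_k|=|F_k-\tilde F_k|\le\kappa\sqrt{k\mathcal D}$. Hence $\mathcal D\le\kappa^2k|\tilde v_k|^2$ and $|F_k|\le\kappa^2k|\tilde v_k|$. Together with \eqref{basic} for the first subsample, this proves \eqref{split}.

\emph{Step 5: a test function.} For real $r>0$ define
\begin{gather*}
\psi(y):=(1-y)_+^4,\qquad y(r):=(r/T)^{1-2\beta_0},\qquad\phi(r):=r^{\beta_0}\psi(y(r)),\\
\Gamma(r):=\phi(r)u(r),\qquad g(r):=\bar H(u(r))^{-1}\Gamma'(r).
\end{gather*}
Differentiation gives
\begin{align}\label{gb}
|g|\le Cr^{\beta_0-1},\quad|\Gamma''|\le Cr^{\beta_0-2},\quad|g'|^2\le C\phi\,r^{\beta_0-4},\quad|g''|\le Cr^{\beta_0-3}.
\end{align}
In the basis $(u,iu)$ we have $\Gamma'=(\phi',\omega\phi/r)$ and
\begin{align*}
\bar H(u)^{-1}=m_0\begin{pmatrix}1&-2\omega\\-2\omega&1\end{pmatrix},\qquad m_0:=\frac{\ell_0+L_0}{2\ell_0L_0}.
\end{align*}
So $g=(g_1+ig_2)u$, with $g_1=m_0(\phi'-2\omega^2\phi/r)$ and $g_2=m_0\omega(\phi/r-2\phi')$. Since $u'=i\omega u/r$,
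\begin{align}\label{sub}
\ip{g'}u=g_1'-\frac{\omega g_2}r=m_0\Big(\phi''+\frac{\omega^2}{r^2}\phi\Big)=m_0r^{\beta_0}\psi''(y)\,y'^2\ge0 .
\end{align}
The last equality uses $\omega^2=\beta_0(1-\beta_0)$ and $y''+2\beta_0y'/r=0$.

All sums below run over $1\le s\le T$, and $\phi$, $\Gamma$, $g$ are evaluated at $r=s+s_0$. These functions vanish for $r\ge T$. By \eqref{taut} and summation by parts,
\begin{align*}
\frac1{2K}\sum\phi|\Delta_s|^2\le\ip{\Gamma(s_0)}{e_1}+\sum\ip{\Gamma(r)-\Gamma(r-1)}{e_s}.
\end{align*}
By \eqref{Herr} and \eqref{gb}, the vector $\Gamma(r)-\Gamma(r-1)$ differs from $H_sg$ by at most $Cr^{\beta_0-2}(\ln r+|X_s-\theta_s|+|e_s|)$. By \eqref{kkt} and $F_0=0$,
\begin{align*}
\sum\ip g{H_se_s}=\sum\ip g{Z_s}-\sum\ip{g(r+1)-g(r)}{F_s}.
\end{align*}
Here $|g(r+1)-g(r)-g'(r)|\le Cr^{\beta_0-3}$. Moreover, \eqref{taut}, \eqref{sub} and \eqref{gb} give
\begin{align*}
-\ip{g'}{F_s}\le\frac{|F_s||g'||\Delta_s|}K\le\frac{\phi|\Delta_s|^2}{4K}+Cr^{\beta_0-4}|F_s|^2 .
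\end{align*}
Combining these estimates, we obtain
\begin{align}\label{key}
\frac1{4K}\sum\phi|\Delta_s|^2\le s_0^{\beta_0}|e_1|+\mathcal R,
\end{align}
where
\begin{align*}
\mathcal R:=\Big|\sum\ip g{Z_s}\Big|+C\sum r^{\beta_0-2}\Big(\ln^2r+|X_s-\theta_s|^2+|e_s|^2+\frac{|F_s|^2}{r^2}\Big).
\end{align*}

\emph{Step 6: conclusion.} The function $g$ is deterministic and $\beta_0<1/2$, so the first term of $\mathcal R$ has bounded second moment. For the other terms use \eqref{split}, summing by parts against the decreasing weights $r^{\beta_0-2}$ in the case of $|e_s|^2$. With \eqref{expo} this gives
\begin{align*}
\E[\mathcal R]\le C+CT^{2\gamma_1}s_0^{\beta_0-1}=o(T^{\beta_0-1/5}).
\end{align*}
For $s\in I$ and large $T$ we have $\phi\ge cT^{\beta_0}$. By \eqref{crumple}, the left side of \eqref{key} is then at least $cT^{\beta_0-1/5}$ with probability at least $c$. Markov's inequality for $\mathcal R$ now yields
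\begin{align}\label{blow}
\Prob\big(|e_1|\ge cT^{\beta_0-1/5-\sigma\beta_0}\big)\ge c
\end{align}
for all large $T$, uniformly over the paths described in Step 3.

It remains to build a single sequence, in forward time. Start at $P_1$, and suppose that the sequence has been defined up to some time and ends at a point of the spiral. Choose $T$, move along the spiral to $P_{s_0+1}$, and perform the excursion \eqref{path}. Since $\sigma<2/5$, for large $T$ the whole history before the excursion has at most $h$ steps. So \eqref{blow} holds at the time $t\le3T+1$ when the excursion ends. Repeat the construction indefinitely. The exponent in \eqref{blow} exceeds $\gamma$ by \eqref{expo}, which proves the theorem. \qed

\subsection{Proof of Theorem \ref{t3}}

Here $H_s=I_2$ and all constants are absolute. Write $t=2T+1$; the hypothesis on $t$ lets us take $J$ as large as needed. Let $v_s=Ku_-$ for $s\le T$ and $v_s=Ku_+$ for $s>T$, where $u_\pm$ are unit vectors at a distance $\delta$ to be chosen. The constants of Lemma \ref{l1} do not depend on $\delta$. We work on the event given by that lemma.

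By \eqref{kkt} and \eqref{good},
\begin{align}\label{window}
|F_s-F_T|\le C\sqrt{hJ}+C\sqrt T\le C\sqrt T\qquad\mbox{for }|s-T|\le h .
\end{align}
Let $\phi_s:=\min(s,2T+1-s)/T$. By \eqref{taut} and summation by parts,
\begin{align}
\frac1{2K}\sum_{s\le2T}\phi_s|\Delta_s|^2&\le\ip{u_+-u_-}{e_{T+1}}+\frac1T\sum_{s\le T}\ip{u_-}{e_s}-\frac1T\sum_{s\ge T+2}\ip{u_+}{e_s}\nonumber\\
&\le\delta|e_{T+1}|+\frac{2|F_T|}T+\frac C{\sqrt T}.\label{tent}
\end{align}
In the second line we summed \eqref{kkt} and used \eqref{good} and \eqref{window}. By \eqref{crumple}, the left side is at least $3c_3h^{-1/2}$ for some $c_3>0$.

Suppose that $\delta|e_{T+1}|\le c_3h^{-1/2}$. For large $J$ the last term in \eqref{tent} is at most $c_3h^{-1/2}$. Hence $|F_T|\ge c_3\sqrt{TJ}/2$. By \eqref{window}, for $|s-T|\le h$ the vector $F_s$ is nonzero, and
\begin{align*}
\Big|\frac{\hat v_s}K-\frac{F_T}{|F_T|}\Big|=\Big|\frac{F_s}{|F_s|}-\frac{F_T}{|F_T|}\Big|\le\frac C{\sqrt J}.
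\end{align*}
On the other hand, \eqref{tent} and \eqref{good} give $\sum\phi_s|\Delta_s|^2\le CKh^{-1/2}$, and $\phi_s\ge1/2$ for $|s-T|\le h$. So each of the intervals $(T-h,T]$ and $(T,T+h]$ contains an index $s$ with
\begin{align*}
|\Delta_s|^2\le CKh^{-3/2}=CK^2/J .
\end{align*}
Both $u_-$ and $u_+$ are therefore within $C/\sqrt J$ of $F_T/|F_T|$. It follows that $\delta\le C_3/\sqrt J$, for an absolute constant $C_3$.

Now choose $\delta=2C_3/\sqrt J$. The supposition is then false, so with probability at least $c$
\begin{align*}
|e_{T+1}|>\frac{c_3}{2C_3}\sqrt{\frac Jh}=\frac{c_3}{2C_3}\,\eps\,(T/t_*)^{1/10}.
\end{align*}
Since $T\ge t/3$, returning to the original units completes the proof. \qed

\end{document}
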